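# Isolated Steady States and Failure of the Lagrange Multiplier Rule in Boundary Heat Control of the Stationary Boussinesq Equations in a Disc

Claude

*Autonomous unpublished manuscript*

We study the stationary Boussinesq equations in a disc when the only control is an unconstrained heat flux. The flux acts on an open part of the wall whose closure avoids the four points with horizontal or vertical tangent. For all values of the physical parameters we construct a smooth body force and a smooth heat source with an isolated steady state: no heating of that part of the wall produces another steady state nearby. For a nonempty open set of target temperatures, this state is the unique global minimizer of the tracking functional, and the optimality system has no solution there. For the same data, the optimal values of the tracking and vorticity functionals are discontinuous with respect to the force.

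## 1. INTRODUCTION

This article asks whether an optimally heated steady flow must satisfy the optimality system when heat is supplied only through the wall. The state equations are

$$-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=\alpha T\mathbf g+\mathbf f,\qquad \nabla\cdot\mathbf u=0\qquad\text{in }\Omega,\tag{1.1}$$

$$-\kappa\Delta T+\mathbf u\cdot\nabla T=Q\qquad\text{in }\Omega,\tag{1.2}$$

$$\mathbf u=\mathbf 0\ \text{ on }\partial\Omega,\qquad T=0\ \text{ on }\Gamma_D,\qquad \frac{\partial T}{\partial\mathbf n}=g\ \text{ on }\Gamma_N.\tag{1.3}$$

Here $\nu,\kappa>0$, $\alpha\ne0$, and $\mathbf g$ is a constant unit vector. The set $\Gamma_N\subset\partial\Omega$ is open and nonempty, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The force $\mathbf f$ and the source $Q$ are given, and the control $g$ ranges over all of $L^2(\Gamma_N)$. For $\delta>0$ we minimize

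$$\mathcal J_1=\frac12\int_\Omega|\nabla\times\mathbf u|^2+\frac\delta2\int_{\Gamma_N}g^2\qquad\text{or}\qquad \mathcal J_2=\frac12\int_\Omega|T-T_d|^2+\frac\delta2\int_{\Gamma_N}g^2.\tag{1.4}$$

Lee and Imanuvilov [10] treated the problem in which $Q$ is a second control, acting in all of $\Omega$. They showed, with no smallness assumption, that the multiplier of the cost can be taken equal to one. The distributed control is essential to their argument, because it forces the temperature component of a degenerate multiplier to vanish throughout $\Omega$.

For wall heating alone, Abergel and Casas [1] obtained conditions of Fritz John type, in which the multiplier of the cost is allowed to vanish. Boundary heating was studied further in [3, 9, 11]. To our knowledge, the vanishing of this multiplier has been excluded only under additional hypotheses, and no example was known in which it is unavoidable. Recent work on related steady flow problems also assumes small data [14] or a nonsingular optimal state [8].

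We show that some additional hypothesis is necessary. Throughout the paper we assume

$$\Omega\ \text{is the unit disc},\qquad \mathbf g=(0,1),\qquad \Gamma:=\overline{\Gamma_N}\ \text{contains none of the points }(\pm1,0),\ (0,\pm1).\tag{H}$$

The control may thus occupy the whole wall except for four arbitrarily short arcs. For all $\nu,\kappa,\alpha$ we construct $\hat{\mathbf f},\hat Q,\hat T$, smooth and compactly supported in $\Omega$, with the following properties.

1. The pair $(\mathbf 0,\hat T)$ is a steady state for the data $(\hat{\mathbf f},\hat Q)$. No other steady state has a temperature close to $\hat T$ in $L^4(\Omega)$, whatever thermal condition is imposed on $\Gamma_N$ (Theorem 4.4).
2. For $T_d$ in an open dense subset of a ball of $L^2(\Omega)$, the unique global minimizer of $\mathcal J_2$ admits no Lagrange multiplier (Theorem 5.2).
3. The optimal values of $\mathcal J_1$ and, for $T_d$ in that ball, of $\mathcal J_2$ jump under arbitrarily small smooth changes of the force (Theorem 5.1).

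The data are specially constructed and depend on $\Gamma_N$. We make no claim about typical data or other domains.

The principle that a degenerate multiplier with a definite second variation produces rigidity comes from the theory of abnormal curves [2, 6, 13]. The work here lies in realizing it for (1.1)–(1.3). The adjoint temperature must satisfy two boundary conditions, and the second variation must be positive on an infinite-dimensional space. We obtain positivity for rapidly varying controls from an explicit multiplier. We then remove the remaining nonpositive directions with a fine temperature pattern whose averaged linear effect is zero and whose averaged quadratic effect is positive. This step uses ideas from homogenization [5]. It is related to the way a small-scale pattern responds to a mean flow in the anisotropic kinetic alpha effect [7].

Section 2 gives the weak formulation and a quadratic identity. Section 3 constructs the explicit multiplier, and Section 4 the isolated state. Section 5 treats the optimization problems.

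### 1.1. *Notation*

We write $\|\cdot\|$ for the $L^2$ norm and set

$$\mathbf V=\{\mathbf v\in\mathbf H^1_0(\Omega):\nabla\cdot\mathbf v=0\},\qquad H^1_D=\{S\in H^1(\Omega):S=0\text{ on }\Gamma_D\},$$

$$z=x_1+ix_2,\quad s=1-|x|^2,\quad \partial_\vartheta=x_1\partial_2-x_2\partial_1,\quad\nabla^\perp=(-\partial_2,\partial_1),\quad\lambda=\kappa/\nu.$$

The bracket is $\{a,b\}=\partial_1a\,\partial_2b-\partial_2a\,\partial_1b$. The integral $\int a\{b,c\}$ is antisymmetric in its three arguments if one of them vanishes on the boundary. The words *even* and *odd* refer to the reflection $x_1\mapsto-x_1$.

We use the regularity theory of the Dirichlet problems for $\Delta$ and $\Delta^2$ [12]. We also use unique continuation [4]: a smooth vector function which satisfies $|\Delta U|\le C(|U|+|\nabla U|)$ in $\Omega$ and vanishes on a nonempty open set vanishes identically.

## 2. A WEAK FORMULATION AND A QUADRATIC IDENTITY

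### 2.1. *The Equations near a State of Rest*

A *steady state* is a pair $(\mathbf u,T)\in\mathbf V\times H^1_D$ which satisfies (1.1) and (1.2) in the sense of distributions for some $p$. No condition is imposed on $\Gamma_N$. A triple $(\mathbf u,T,g)$ with $g\in L^2(\Gamma_N)$ is *admissible* if, in addition,

$$\int_\Omega\kappa\nabla T\cdot\nabla S+(\mathbf u\cdot\nabla T)S=\int_\Omega QS+\kappa\int_{\Gamma_N}gS\qquad\forall S\in H^1_D.\tag{2.1}$$

Given $\Theta\in C_c^\infty(\Omega)$, define

$$\hat T=\frac{\nu\kappa}{\alpha}\Theta,\qquad\hat{\mathbf f}=-\alpha\hat T\mathbf g,\qquad\hat Q=-\kappa\Delta\hat T.\tag{2.2}$$

Then $(\mathbf 0,\hat T,0)$ is admissible for the data $(\hat{\mathbf f},\hat Q)$.

Now consider a steady state for the data $(\hat{\mathbf f}+t\mathbf f_1,\hat Q)$, where $\mathbf f_1$ is smooth and $t\in\mathbb R$. Write

$$\mathbf u=\kappa\nabla^\perp\varphi,\quad\varphi\in H^2_0(\Omega),\qquad T=\hat T+\frac{\nu\kappa}\alpha\theta,\qquad f_0=-\frac{\nabla\times\mathbf f_1}{\nu\kappa}.$$

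The curl of (1.1) and equation (1.2) become

$$\Delta^2\varphi+\partial_1\theta=\lambda\{\varphi,\Delta\varphi\}+tf_0,\qquad\Delta\theta=\{\varphi,\Theta\}+\{\varphi,\theta\},\tag{2.3}$$

where

$$\langle\{\varphi,\Delta\varphi\},\zeta\rangle=-\sum_{j=1}^2\int_\Omega\partial_j\varphi\,\{\partial_j\zeta,\varphi\}\qquad\forall\zeta\in H^2_0(\Omega).\tag{2.4}$$

### 2.2. *Abnormal Pairs*

We call $(\beta,\Theta)$ an *abnormal pair* if $\Theta\in C_c^\infty(\Omega)$, $\beta=s^4b$ with $0\not\equiv b\in C^\infty(\overline\Omega)$, and

$$\Delta^3\beta+\{\partial_1\beta,\Theta\}=0\qquad\text{in }\Omega.\tag{2.5}$$

To any function $\beta$ we associate $\Phi=\partial_1\beta$, $\eta=\Delta\beta$, and the quadratic form

$$\mathcal Q_\beta(\varphi,\theta)=\int\theta\{\Phi,\varphi\}-\lambda\sum_j\int\partial_j\varphi\,\{\partial_j\eta,\varphi\}.\tag{2.6}$$

For an abnormal pair, $\nabla^\perp\eta$ and $\Phi$ are, up to constant factors, the velocity and temperature of a solution of the homogeneous adjoint system.

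LEMMA 2.1. *If $(\beta,\Theta)$ is an abnormal pair, then every solution $(\varphi,\theta)\in H^2_0(\Omega)\times H^1(\Omega)$ of* (2.3) *satisfies*

$$\mathcal Q_\beta(\varphi,\theta)+t\int_\Omega f_0\eta=0.\tag{2.7}$$

*Proof.* Both $\eta$ and $\Phi$ belong to $H^2_0(\Omega)$. Test the first equation with $\eta$ and the second with $\Phi$, and add. The terms linear in $\theta$ give $\int\theta(\Delta\Phi-\partial_1\eta)=0$. Those linear in $\varphi$ give $\int\varphi(\Delta^3\beta+\{\Phi,\Theta\})=0$. What remains is (2.7). ∎

### 2.3. *The Space of Perturbations*

For a real distribution $h=h_0+\operatorname{Re}\sum_{n\ge1}c_ne^{in\vartheta}$ on the circle, set

$$|h|_\sigma^2=h_0^2+\sum_{n\ge1}n^{2\sigma}|c_n|^2,\qquad F=\sum_{n\ge1}c_nz^{n-1},\qquad H=\sum_{n\ge1}\frac{c_n}{n+1}z^{n-1}.$$

Note that $zH'=F-2H$. Since $\Delta^2(s^2z^{n-1})=32n(n+1)z^{n-1}$, the functions

$$\theta^h=h_0+\operatorname{Re}(zF),\qquad\varphi^h=-\frac{s^2}{32}\operatorname{Re}H$$

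solve $\Delta\theta^h=0$ and $\Delta^2\varphi^h+\partial_1\theta^h=0$. If $h\in H^{1/2}(\partial\Omega)$, then $\varphi^h\in H^2_0(\Omega)$ and $\theta^h$ has trace $h$.

The powers $z^n$ are orthogonal for radial weights, and $\int_\Omega s^j|z|^{2n}\asymp(n+1)^{-j-1}$. Therefore

$$\|s^2\theta^h\|+\|\varphi^h\|_{H^1}\le C|h|_{-5/2},\qquad |h|_{-5/2}\le C\big(\|s^2F\|+|h_0|\big),\tag{2.8}$$

$$\|s^{5/2}\theta^h\|+\|s^{1/2}\nabla\varphi^h\|+\|s^{3/2}H\|\le C|h|_{-3}.\tag{2.9}$$

We introduce the Hilbert spaces

$$\mathcal Y=H^1_0(\Omega)\times L^2(\Omega),\qquad\mathcal X=\{h\in H^{-5/2}(\partial\Omega):\operatorname{supp}h\subset\Gamma\}\times\mathcal Y.$$

An element $w=(h,w^1)\in\mathcal X$ determines the fields $(\varphi,\theta)=(\varphi^h,\theta^h)+w^1$, and we write $\mathcal Q_\beta(w)=\mathcal Q_\beta(\varphi,\theta)$. If $\beta=s^4b$, then $|\nabla\Phi|\le Cs^2$, so $\mathcal Q_\beta$ is bounded on $\mathcal X$ by (2.8).

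Let $\mathcal G(r_1,r_2)\in H^2_0(\Omega)\times H^1_0(\Omega)$ be the solution of $\Delta^2\varphi+\partial_1\theta=r_1$, $\Delta\theta=r_2$. The linearization of (2.3) is represented by the operator

$$\Lambda_\Theta:\mathcal X\to\mathcal Y,\qquad\Lambda_\Theta w=w^1-\mathcal G(0,\{\varphi,\Theta\}).\tag{2.10}$$

The last term is compact in $w$, because $\mathcal G(0,\cdot)$ maps $L^2$ into $H^4\times H^2$. The restriction of $\Lambda_\Theta$ to $\{h=0\}$ is thus a Fredholm operator, and so $\Lambda_\Theta$ has closed range.

## 3. THE CONSTRUCTION OF AN ABNORMAL PAIR

### 3.1. *An Explicit Multiplier*

Let $y_\pm=(0,\pm\frac12)$, $d_\pm=|x-y_\pm|^2$, and $q_\pm=\frac14|x-4y_\pm|^2$. Then $q_\pm-d_\pm=\frac34s$. Define

$$B(\tau)=(1+2\tau)\log\tau-\tfrac12(\tau-1)(\tau+5),\qquad\beta_\pm=x_1q_\pm B(d_\pm/q_\pm).$$

Omitting the subscripts on $d$ and $q$, we have

$$\beta_\pm=x_1(q+2d)(\log d-\log q)-\tfrac12x_1\big(d^2/q+4d-5q\big).\tag{3.1}$$

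In coordinates $X$ centered at $y_\pm$ or at $4y_\pm$, each term of (3.1) is a linear combination of cubic polynomials and the functions

$$X_1\log|X|,\quad X_1X_2\log|X|,\quad X_1|X|^2\log|X|,\quad X_1X_2^j/|X|^2\quad(j=0,1,2).$$

These are all triharmonic for $X\ne0$. Hence $\Delta^3\beta_\pm=0$ in $\Omega\setminus\{y_\pm\}$.

We have $B(1)=B'(1)=0$ and $B''(\tau)=-(1-\tau)^2/\tau^2$. Near the wall, therefore, $\beta_+-\beta_-=s^4b$ with $b$ smooth, and

$$b=-\tfrac1{12}\left(\tfrac34\right)^4x_1\big(q_+^{-3}-q_-^{-3}\big)\qquad\text{on }\partial\Omega.$$

Since $q_--q_+=2x_2$, hypothesis (H) gives

$$x_1x_2\,b<0\qquad\text{on }\Gamma.\tag{3.2}$$

Next we remove the singularities. Choose a smooth nondecreasing function $m$ on $[0,\infty)$ with $m(\tau)=\tau$ for $\tau\le\frac14$ and $m(\tau)=1$ for $\tau\ge1$. Put $\ell(\tau)=\int_1^\tau m(\sigma)\,d\sigma/\sigma$. Let $\beta_0$ be obtained from $\beta_+-\beta_-$ by replacing $\log d_\pm$ in (3.1) with $\log\varepsilon^2+\ell(d_\pm/\varepsilon^2)$.

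The function $\beta_0$ is smooth and odd. Nothing has changed where $|x-y_\pm|\ge\varepsilon$. Where $|x-y_\pm|\le\varepsilon/2$, the modified term is a polynomial of degree five and hence triharmonic. Set

$$A_\pm=\{\varepsilon/4\le|x-y_\pm|\le6\varepsilon\},\qquad A'_\pm=\{\varepsilon/2\le|x-y_\pm|\le2\varepsilon\},$$

with $A=A_+\cup A_-$ and $A'=A'_+\cup A'_-$. Then $\Delta^3\beta_0$ is supported in $A'$.

For $\Phi_0=\partial_1\beta_0$, formula (3.1) gives, with constants $c_\pm(\varepsilon)$,

$$\Phi_0(y_\pm+\varepsilon X)=c_\pm(\varepsilon)\pm\tfrac9{16}\Phi_*(X)+O(\varepsilon|\log\varepsilon|)\quad\text{in }C^1(|X|\le6),\tag{3.3}$$

where

$$\Phi_*=\ell(|X|^2)+2\frac{X_1^2}{|X|^2}m(|X|^2).$$

The radial derivative of $\Phi_*$ is positive for $X\neq0$. For $|X|\le\frac12$ we have $\Phi_*=\text{const}+3X_1^2+X_2^2$. Moreover, $\Phi_*\le\log4+2$ on $|X|=2$, while $\Phi_*\ge\log36>\log 4+2$ on $|X|=6$. Thus, for small $\varepsilon$, the function $\Phi=\Phi_0$ has the following property.

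(T) *The function $\Phi$ is even. In $A_\pm$, the derivative of $\pm\Phi$ along rays from $y_\pm$ is positive. The values of $\pm\Phi$ on $A'_\pm$ lie strictly between its maximum on the inner circle of $A_\pm$ and its minimum on the outer circle.*

By (3.3) we may also assume that

$$\partial_1\Phi_0(x_*)=0,\qquad\partial_2\Phi_0(x_*)>0,\qquad\text{where } x_*=y_++(0,\varepsilon/16).\tag{3.4}$$

We fix such an $\varepsilon<1/24$ from now on.

LEMMA 3.1. *Let $\Phi\in C^\infty(A)$ satisfy* (T)*, and let $r$ be smooth, odd, and supported in $A'$. Then $\{\Phi,\Theta\}=r$ has a smooth solution $\Theta$ supported in the interior of $A$, which depends continuously on $(\Phi,r)$ in $C^\infty(A)$.*

*Proof.* Use polar coordinates $(\varrho,\vartheta)$ about $y_\pm$. By (T), the level curves of $\Phi$ which meet $A'_\pm$ are closed graphs over $\vartheta$ lying inside $A_\pm$. In the coordinates $(\Phi,\vartheta)$ the equation reads

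$$\partial\Theta/\partial\vartheta=\varrho\, r/\partial_\varrho\Phi.$$

The right side changes sign under $\vartheta\mapsto\pi-\vartheta$, so its integral over a period vanishes. Its primitive starting at $\vartheta=\pi/2$, extended by zero, has the required properties. ∎

Let $\Theta_0$ be this solution for $\Phi=\Phi_0$ and $r=-\Delta^3\beta_0$. Then $(\beta_0,\Theta_0)$ is an abnormal pair.

### 3.2. *Positivity up to Compact Terms*

LEMMA 3.2. *There are $c_0,C>0$ such that, for all $h\in H^{-5/2}(\partial\Omega)$ supported in $\Gamma$,*

$$\mathcal Q_{\beta_0}(\varphi^h,\theta^h)\ge2c_0|h|_{-5/2}^2-C|h|_{-3}^2.$$

*Proof.* Write $\beta_0=s^4b$, omit the superscript $h$, and let $\equiv$ denote equality up to $O(|h|_{-3}^2)$. We first prove that

$$\mathcal Q_{\beta_0}(\varphi,\theta)\equiv-\frac34\int_\Omega x_1x_2\,b\,s^4|F|^2.\tag{3.5}$$

This does not use the support condition, so by density we may take $h$ smooth.

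If $a\in C^\infty(\overline\Omega)$, integration by parts in $\vartheta$ shows that $\int az^n$ decays faster than any power of $n$. Consequently,

$$\int_\Omega aZ_1Z_2\equiv0\qquad\text{for }Z_1,Z_2\in\{h_0,F,zH'\}.\tag{3.6}$$

We have $\nabla\Phi_0=48x_1bs^2x+O(s^3)$ and $\partial_\vartheta\varphi=-\frac1{32}s^2\operatorname{Re}\big(i(F-2H)\big)$. By (2.9) and (3.6),

$$\int\theta\{\Phi_0,\varphi\}\equiv48\int x_1bs^2\theta\,\partial_\vartheta\varphi\equiv-\frac32\int x_1bs^4\operatorname{Re}(zF)\operatorname{Re}(iF).$$

Since $2\operatorname{Re}(zF)\operatorname{Re}(iF)=x_2|F|^2+\operatorname{Re}(izF^2)$, another use of (3.6) gives the right side of (3.5).

For the second term of (2.6), write $\eta=\Delta\beta_0=s^2a$ with $a$ smooth. Then $\partial_j\partial_l\eta=8ax_jx_l+O(s)$, and by (2.9)

$$\sum_j\int\partial_j\varphi\,\{\partial_j\eta,\varphi\}\equiv8\int a\,(x\cdot\nabla\varphi)\,\partial_\vartheta\varphi.$$

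Moreover,

$$32^2(x\cdot\nabla\varphi)\,\partial_\vartheta\varphi=-2|x|^2s^3\,\partial_\vartheta\big((\operatorname{Re}H)^2\big)-\tfrac12s^4\operatorname{Im}\big((zH')^2\big).$$

The first term is negligible by an integration by parts and (2.9), and the second by (3.6). This proves (3.5).

Now let $h$ be supported in $\Gamma$. By (3.2), the weight $-x_1x_2b$ has a positive lower bound in a neighborhood of $\Gamma$ in $\overline\Omega$. Outside that neighborhood, the formula $F(z)=\pi^{-1}\langle h,(e^{i\vartheta}-z)^{-1}\rangle$ gives $|F|\le C|h|_{-3}$. The lemma follows from (3.5) and (2.8). ∎

PROPOSITION 3.3. *Let $\rho_0\not\equiv0$ be smooth and supported in $\{|x-y_+|<\varepsilon/4\}$. There is an $M$ such that*

$$\mathcal Q_{\beta_0}(w)+M\int\rho_0^2|\nabla\varphi|^2+M\|\Lambda_{\Theta_0}w\|_{\mathcal Y}^2\ge c_0\|w\|_{\mathcal X}^2\qquad\forall w\in\mathcal X.\tag{3.7}$$

*Proof.* Otherwise there are unit vectors $w_n$ which violate (3.7) with $M=n$. Since $\mathcal Q_{\beta_0}$ is bounded, $\Lambda_{\Theta_0}w_n\to0$ and $\rho_0\nabla\varphi_n\to0$. Along a subsequence $w_n\rightharpoonup w$, where $\Lambda_{\Theta_0}w=0$ and $\rho_0\nabla\varphi=0$.

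The fields of $w$ are smooth in $\Omega$ and satisfy

$$\Delta^2\varphi+\partial_1\theta=0,\qquad\Delta\theta=\{\varphi,\Theta_0\}.$$

On some disc $\varphi$ equals a constant $C_0$. There $\theta$ is harmonic and independent of $x_1$, so $\theta=C_1+C_2x_2$. The vector $U=(\varphi-C_0,\ \Delta\varphi,\ \theta-C_1-C_2x_2)$ vanishes on that disc and satisfies

$$\Delta U=(U_2,\ -\partial_1U_3,\ \{U_1,\Theta_0\})\qquad\text{in }\Omega.$$

By unique continuation, $U=0$.

Since $w^1\in H^2_0\times H^1_0$ by (2.10), we obtain $h=C_1+C_2x_2$ on the circle. But $h$ vanishes on an arc, so $C_1=C_2=0$ and $h=0$. Then $\varphi\in H^2_0$, so $C_0=0$ and $w=0$.

By compactness, $w_n^1\to0$ in $\mathcal Y$ and $|h_n|_{-3}\to0$. Hence $|h_n|_{-5/2}\to1$, and Lemma 3.2 gives $\liminf\mathcal Q_{\beta_0}(w_n)\ge2c_0$. This contradicts $\mathcal Q_{\beta_0}(w_n)<c_0$. ∎

## 4. THE EXISTENCE OF AN ISOLATED STEADY STATE

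We now modify the abnormal pair so that its own quadratic form supplies the second term of (3.7).

### 4.1. *An Oscillating Temperature*

Let $\mathcal K$ consist of the eight unit vectors at multiples of $45^\circ$, with positive weights $m_a$ given by

$$m_a^2=4\ \text{ for }a=(\pm1,0),\qquad m_a^2=10\ \text{ for }a=(0,\pm1),\qquad m_a^2=5\ \text{ otherwise}.$$

Put $L_a\psi=\{\psi,a\cdot x\}=a_2\partial_1\psi-a_1\partial_2\psi$ and

$$\mathcal W(\varphi)=-\lambda\sum_{a\in\mathcal K}m_a^2\,a_1\,(L_a\Phi_0)(L_a\varphi)^2.$$

At $x_*$ we have $L_a\Phi_0=-a_1\partial_2\Phi_0$. By (3.4), $\mathcal W$ is a positive definite form in $\nabla\varphi$ at that point. It remains so on a closed disc $D$ centered at $x_*$ with radius less than $\varepsilon/16$.

Fix a smooth even $\rho_0\not\equiv0$ supported in $D$, and take $M$ from Proposition 3.3. Let $\rho$ be a multiple of $\rho_0$ so large that

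$$\rho^2\,\mathcal W(\varphi)\ge M\rho_0^2|\nabla\varphi|^2\qquad\text{for all }\varphi.\tag{4.1}$$

For large $k$ define the real, even function

$$S_k=k^2\rho\sum_{a\in\mathcal K}m_ae^{ika\cdot x}-6\,\partial_2(\rho^2).\tag{4.2}$$

Let $E$ be convolution with the fundamental solution $|x|^4\log|x|/(128\pi)$ of $\Delta^3$, multiplied by a radial cutoff. The cutoff equals one for $|x|\le3\varepsilon/4$ and zero for $|x|\ge\varepsilon$. Then

$$\Delta^3E=I+R,$$

where $R$ has a smooth kernel supported in $\{3\varepsilon/4\le|x|\le\varepsilon\}$. The symbol of $E$ is smooth, and at infinity it equals $-|\xi|^{-6}$ up to a rapidly decreasing term.

Let $P=\partial_1E$. Let $\Pi$ be the Fourier projection onto $|\xi|\le k/20$, and put $\Pi'=I-\Pi$. In this subsection all norms and integrals are over $\mathbb R^2$, and constants do not depend on $k$.

LEMMA 4.1. *For large $k$ and every $\psi\in H^4(\mathbb R^2)$, the equation*

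$$G=\{\psi-PG,\ S_k\}\tag{4.3}$$

*has a unique solution $G=G_k[\psi]\in L^2$. It is supported in $D$, depends only on $\psi|_D$, and satisfies*

$$\|\Pi G\|_{H^{-1}}+\|G\|_{H^{-4}}\le Ck^{-1}\|\psi\|_{H^4},\tag{4.4}$$

$$\Big\|G-ik^3\rho\sum_am_a(L_a\psi)e^{ika\cdot x}\Big\|\le Ck^2\|\psi\|_{H^4}.\tag{4.5}$$

*Proof.* The map $G\mapsto\{PG,S_k\}$ is compact on $L^2$. By the Fredholm alternative it suffices to prove the estimates for an arbitrary solution.

Set $\mathcal Af=\{f,S_k\}$ and $J=-\Pi'P\mathcal A$. The operator $\mathcal A$ is antisymmetric, and

$$\|\mathcal Af\|\le Ck^3\|\nabla f\|,\qquad k\|Jf\|+\|\nabla Jf\|\le Ck^{-1}\|\nabla f\|.\tag{4.6}$$

Let $\phi=\psi-PG$, so that $G=\mathcal A\phi$. Put $v=\Pi\phi$ and $N=\|v\|_{H^3}+\|\psi\|_{H^4}$. From $\Pi'\phi=\Pi'\psi+J\phi$ we get

$$\phi=v+Jv+J^2v+e,\qquad e=\Pi'\psi+J^3v+Je.$$

By (4.6), $\|\nabla e\|\le Ck^{-3}N$. Since $e=\Pi'e$, also $\|e\|\le Ck^{-4}N$.

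*Step 1: Reduction to one interaction.* Let $\Psi=\Pi\Psi$. We compute $\int G\Psi=-\int\phi\,\mathcal A\Psi$, writing $\simeq$ for equality up to $O(k^{-1}N\|\Psi\|_{H^1})$. The contribution of $e$ is of this size.

Define

$$\mathcal A_0f=\Big\{f,\ k^2(\Pi\rho)\sum_am_ae^{ika\cdot x}\Big\}.$$

The function $\rho-\Pi\rho$ and its derivatives decay faster than any power of $k$. Hence $\|(\mathcal A-\mathcal A_0)f\|\le C\|\nabla f\|$. By (4.6), we may replace every $\mathcal A$ by $\mathcal A_0$ in the terms containing $Jv$ and $J^2v$.

Every sum of one, two, or three vectors of $\mathcal K$ has length at least $\sqrt2-1>\frac5{20}$, except for the two-term sums $a+(-a)$. The functions $v$, $\Psi$, and $\Pi\rho$ have frequencies at most $k/20$. It follows that $\int v\,\mathcal A_0\Psi=0$ and that the term with three factors $\mathcal A_0$ vanishes. In the term with two factors, only opposite vectors interact. Thus

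$$\int G\Psi\simeq6\int\partial_2(\rho^2)\{v,\Psi\}+I_0,\qquad I_0=\int(P\mathcal A_0v)\,\mathcal A_0\Psi.\tag{4.7}$$

*Step 2: Cancellation.* Let $Y_a=\partial_1-6a_1\,a\cdot\nabla$. Suppose that $f$ has frequencies at most $k/10$. Taylor expansion of $-i\xi_1|\xi|^{-6}$ at $\xi=ka$ gives

$$\big\|P(e^{ika\cdot x}f)-e^{ika\cdot x}(-ik^{-5}a_1f-k^{-6}Y_af)\big\|\le Ck^{-7}\|f\|_{H^2}.$$

We apply this to $f=ik^3(\Pi\rho)L_av+k^2\{v,\Pi\rho\}$ and then replace $\Pi\rho$ by $\rho$. The result is

$$I_0\simeq\sum_am_a^2\int\Big[-ika_1\rho^2L_av\,L_a\Psi+\frac{a_1}2\big(L_av\,\{\Psi,\rho^2\}-\{v,\rho^2\}L_a\Psi\big)-\rho\,L_a\Psi\;Y_a(\rho L_av)\Big].$$

The first term cancels between $a$ and $-a$.

The second term equals $-\frac12a_1L_a(\rho^2)\{v,\Psi\}$. Since $\sum m_a^2a_1L_a=-18\,\partial_2$, it contributes $9\int\partial_2(\rho^2)\{v,\Psi\}$.

The integral of the third term equals $-\frac12\int\rho^2(L_a\Psi\,Y_aL_av-L_av\,Y_aL_a\Psi)$. Let numerical subscripts on $v$ and $\Psi$ denote derivatives. Summing over the horizontal, vertical, and diagonal vectors in turn, we find

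$$\sum_am_a^2L_a\Psi\,Y_aL_av=-40\Psi_2v_{12}+20\Psi_1v_{11}+10\big[\Psi_1(3v_{22}-2v_{11})+\Psi_2v_{12}\big]=30\{\Psi,\partial_2v\}.$$

The third term therefore contributes

$$15\int\rho^2\,\partial_2\{v,\Psi\}=-15\int\partial_2(\rho^2)\{v,\Psi\}.$$

Since $6+9-15=0$, formula (4.7) yields $\|\Pi G\|_{H^{-1}}\le Ck^{-1}N$.

*Step 3: Conclusion.* We have $v=\Pi\psi-P\Pi G$, and $P$ maps $H^{-1}$ into $H^4$. Hence $\|v-\Pi\psi\|_{H^4}\le Ck^{-1}N$, and so $N\le C\|\psi\|_{H^4}$ for large $k$. It follows that $\|\nabla(\phi-\psi)\|\le Ck^{-1}\|\psi\|_{H^4}$. Together with $G=\mathcal A\phi$ and (4.6), this gives (4.5). Finally, $\|\Pi'G\|_{H^{-4}}\le Ck^{-4}\|G\|$, which completes (4.4). ∎

By (4.4), the pattern has a vanishing linear effect away from $D$. Its quadratic effect is of order one.

LEMMA 4.2. *Fix $\beta\in C_c^\infty(\mathbb R^2)$ with $\beta=\beta_0$ near $D$. Let $\|\varphi\|_{H^4}+\|\theta\|_{H^1}\le1$, $G=G_k[\varphi]$, and $G^*=G_k[\partial_1\beta]$. Then, uniformly in $(\varphi,\theta)$,*

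$$\mathcal Q_{\beta-EG^*}(\varphi-PG,\ \theta+\Delta^2EG)=\mathcal Q_\beta(\varphi,\theta)+\int\rho^2\,\mathcal W(\varphi)+O(k^{-1}).$$

*Proof.* The left side is a linear combination of integrals $\int UVW$ of the corrected fields. In each of them, $U$ is the temperature or a second derivative of $\eta$, and $V,W$ are first derivatives of $\Phi$ or of the stream function.

Split each factor as $U=U^\flat+U^\sharp$, where $U^\sharp$ is the part generated by $\Pi'G$ or $\Pi'G^*$. By (4.4), $U^\flat$ differs from the uncorrected factor by $O(k^{-1})$ in $H^1$. The same holds for $V^\flat$ and $W^\flat$ in $H^3$.

Each symbol $\sigma$ that occurs, say of order $-j$, satisfies

$$|\mathbf 1_{|\xi|>k/20}\,\sigma(\xi)-\sigma(ka)|\le Ck^{-j-1}|\xi-ka|.$$

Hence (4.5) gives

$$U^\sharp=k\sum_aU_ae^{ika\cdot x}+O_{L^2}(1),\qquad V^\sharp=k^{-1}\sum_aV_ae^{ika\cdot x}+O_{L^2}(k^{-2}),$$

with amplitudes bounded in $H^3$. Also $\|\nabla V^\sharp\|\le C$. Applying $\|f\|_{L^4}^2\le C\|f\|\,\|\nabla f\|$ to the last remainder, we obtain $\|V^\sharp\|_{L^4}\le Ck^{-1}$. The same statements hold for $W^\sharp$.

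We can now sort the terms.

- The terms $U^\flat V^\flat W^\flat$ give $\mathcal Q_\beta(\varphi,\theta)+O(k^{-1})$.
- The terms $U^\sharp V^\flat W^\flat$ are $O(k^{-2})$, because $\|U^\sharp\|_{H^{-3}}\le Ck^{-2}$ and $H^3$ is an algebra.
- The terms $U^\sharp V^\sharp W^\sharp$, and all other terms containing $U^\flat$, are $O(k^{-1})$ by Hölder's inequality.

There remain the terms with $U^\sharp$ and exactly one of $V^\sharp,W^\sharp$. Up to $O(k^{-1})$, we may insert the leading amplitudes and the uncorrected third factor. After one integration by parts, only opposite wave vectors contribute.

Put $v_a=L_a\varphi$ and $\omega_a=L_a\Phi_0$. By (4.5), the leading coefficients of $m_a\rho\,e^{ika\cdot x}$ are

$$\theta^\sharp:\ -ikv_a,\qquad\varphi^\sharp:\ -k^{-2}a_1v_a,\qquad\Phi^\sharp:\ -k^{-2}a_1\omega_a,\qquad\eta^\sharp:\ -ik^{-1}\omega_a.$$

Let $Z=\sum_am_a^2a_1\int\rho^2\omega_av_a^2$. Up to $O(k^{-1})$ we obtain

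$$\int\theta^\sharp\{\Phi,\varphi^\sharp\}=Z,\qquad\int\theta^\sharp\{\Phi^\sharp,\varphi\}=-Z,$$

$$\sum_j\int\partial_j\varphi^\sharp\{\partial_j\eta^\sharp,\varphi\}=Z,\qquad\sum_j\int\partial_j\varphi\,\{\partial_j\eta^\sharp,\varphi^\sharp\}=0.$$

By (2.6), their total contribution is $-\lambda Z=\int\rho^2\mathcal W(\varphi)$. ∎

### 4.2. *An Abnormal Pair with a Coercive Form*

PROPOSITION 4.3. *There are an abnormal pair $(\beta,\Theta)$ and constants $c,C>0$ such that*

$$\mathcal Q_\beta(w)\ge c\|w\|_{\mathcal X}^2-C\|\Lambda_\Theta w\|_{\mathcal Y}^2\qquad\forall w\in\mathcal X.\tag{4.8}$$

*Proof.* Fix an even $\chi\in C_c^\infty(\Omega)$ equal to one on $\{|x-y_+|\le3\varepsilon\}$. If $G$ is supported in $D$, then $EG$ is supported in $\{|x-y_+|\le2\varepsilon\}$ and $RG$ is supported in $A'_+$. The disc $D$ has positive distance from $A$, so

$$\|EG\|_{C^j(A)}+\|RG\|_{C^j}\le C_j\|G\|_{H^{-4}}\qquad\text{for every }j.\tag{4.9}$$

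*Step 1: The pair.* Let $G^*=G_k[\partial_1(\chi\beta_0)]$. This function is smooth by iteration of (4.3), and it is real and odd by uniqueness. Put $\beta_k=\beta_0-EG^*$ and $\Phi_k=\partial_1\beta_k$. Then $G^*=\{\Phi_k,S_k\}$, and therefore

$$\Delta^3\beta_k+\{\Phi_k,S_k\}=\Delta^3\beta_0-RG^*=:r_k.$$

The function $r_k$ is odd and supported in $A'$. By (4.4) and (4.9), $\Phi_k\to\Phi_0$ and $r_k\to\Delta^3\beta_0$ in $C^\infty(A)$. In particular, $\Phi_k$ satisfies (T) for large $k$.

Lemma 3.1 provides $\Theta_k'$, supported in $A$, with $\{\Phi_k,\Theta'_k\}=-r_k$ and $\Theta_k'\to\Theta_0$ in $C^\infty$. Set $\Theta_k=\Theta_k'+S_k$. Then $(\beta_k,\Theta_k)$ satisfies (2.5) exactly and is an abnormal pair.

*Step 2: Positivity on the kernel.* Let $\Lambda_{\Theta_k}w=0$ and $G=\{\varphi,S_k\}\in L^2$. Define $\bar w\in\mathcal X$ by subtracting $(-PG,\Delta^2EG)=\mathcal G(0,G+RG)$ from $w^1$. Then

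$$\varphi=\bar\varphi-PG,\qquad\theta=\bar\theta+\Delta^2EG,$$

$$\bar w^1=\mathcal G\big(0,\{\bar\varphi,\Theta_k'\}+e_k\big),\qquad e_k=-\{PG,\Theta_k'\}-RG.\tag{4.10}$$

The source in (4.10) vanishes for $|x-y_+|<\varepsilon/4$, so $\bar\varphi$ is triharmonic there. Its $H^4$ norm near $D$ is thus at most $C\|\bar w\|_{\mathcal X}$. The function $G$ solves (4.3) with $\psi$ a cutoff of $\bar\varphi$. By (4.4) and (4.9), $\|e_k\|\le Ck^{-1}\|\bar w\|_{\mathcal X}$. Returning to (4.10), we find, uniformly in $w$ as $k\to\infty$,

$$\|\Lambda_{\Theta_0}\bar w\|_{\mathcal Y}=o(1)\|\bar w\|_{\mathcal X},\qquad\|\chi\bar\varphi\|_{H^4}+\|\chi\bar\theta\|_{H^1}\le C\|\bar w\|_{\mathcal X}.$$

All corrections are supported where $\chi=1$. We may therefore apply Lemma 4.2 to $\chi\beta_0$, $\chi\bar\varphi$, $\chi\bar\theta$ and obtain

$$\mathcal Q_{\beta_k}(w)=\mathcal Q_{\beta_0}(\bar w)+\int\rho^2\,\mathcal W(\bar\varphi)+O(k^{-1})\|\bar w\|_{\mathcal X}^2.$$

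By (4.1) and (3.7), this is at least $\frac12c_0\|\bar w\|_{\mathcal X}^2$ for large $k$.

Fix such a $k$ and put $(\beta,\Theta)=(\beta_k,\Theta_k)$. Estimate (4.5) gives $\|w\|_{\mathcal X}\le C_k\|\bar w\|_{\mathcal X}$. Hence $\mathcal Q_\beta$ is coercive on $\ker\Lambda_\Theta$.

*Step 3: Conclusion.* The range of $\Lambda_\Theta$ is closed. Every $w\in\mathcal X$ is therefore the sum of an element of the kernel and a vector of norm at most $C\|\Lambda_\Theta w\|_{\mathcal Y}$. The boundedness of $\mathcal Q_\beta$ and Young's inequality give (4.8). ∎

### 4.3. *The Nonlinear Equations*

THEOREM 4.4. *Assume* (H)*, and let $\nu,\kappa>0$ and $\alpha\ne0$. There are $\hat T,\hat{\mathbf f},\hat Q,\mathbf f_1$, smooth and compactly supported in $\Omega$, and numbers $\varepsilon_0,t_0>0$ with the following properties.*

(i) *The triple $(\mathbf 0,\hat T,0)$ is admissible for the data $(\hat{\mathbf f},\hat Q)$. The only steady state for these data with $\|T-\hat T\|_{L^4}<\varepsilon_0$ is $(\mathbf 0,\hat T)$.*

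(ii) *For $0<t\le t_0$, the data $(\hat{\mathbf f}+t\mathbf f_1,\hat Q)$ have no steady state with $\|T-\hat T\|_{L^4}<\varepsilon_0$.*

*Proof.* Take $(\beta,\Theta)$ from Proposition 4.3 and define the data by (2.2). The function $\eta=\Delta\beta$ is not constant, so we can choose $\mathbf f_1$ with $\int f_0\eta=1$.

Let $t\ge0$, and let $(\varphi,\theta)$ correspond to a steady state. The trace $h\in H^{1/2}(\partial\Omega)$ of $\theta$ is supported in $\Gamma$. With $w^1=(\varphi-\varphi^h,\theta-\theta^h)$ we obtain an element $w\in\mathcal X$, and (2.3) gives

$$\Lambda_\Theta w=(\tilde\varphi,\tilde\theta):=\mathcal G\big(\lambda\{\varphi,\Delta\varphi\}+tf_0,\ \{\varphi,\theta\}\big).$$

Testing the first equation of (2.3) with $\varphi$ yields

$$\|\nabla\varphi\|_{L^4}\le C\|\Delta\varphi\|\le C(\|\theta\|+t).$$

We estimate $(\tilde\varphi,\tilde\theta)$ by duality. First let $\zeta\in H^2\cap H^1_0$ solve $\Delta\zeta=\tilde\theta$. Then

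$$\|\tilde\theta\|^2=\int\theta\{\zeta,\varphi\}\le\|\theta\|_{L^4}\|\nabla\zeta\|_{L^4}\|\nabla\varphi\|\le C\|\theta\|_{L^4}\|\nabla\varphi\|\,\|\tilde\theta\|.$$

Next let $\zeta\in H^3\cap H^2_0$ solve $\Delta^2\zeta=-\Delta\tilde\varphi$, so that $\|\zeta\|_{H^3}\le C\|\nabla\tilde\varphi\|$. By (2.4),

$$\|\nabla\tilde\varphi\|^2=\langle\Delta^2\tilde\varphi,\zeta\rangle\le C\big(\|\nabla\varphi\|_{L^4}\|\nabla\varphi\|+\|\tilde\theta\|+t\big)\|\nabla\tilde\varphi\|.$$

Together these estimates give

$$\|\Lambda_\Theta w\|_{\mathcal Y}\le C\big(\|\theta\|_{L^4}+t\big)\|w\|_{\mathcal X}+Ct.$$

By Lemma 2.1, $\mathcal Q_\beta(w)=-t$. If $\|\theta\|_{L^4}$ and $t$ are small, (4.8) now implies

$$t+\frac c2\|w\|_{\mathcal X}^2\le Ct^2.$$

For small $t$ this forces $t=0$ and $w=0$, which proves both assertions. ∎

## 5. THE OPTIMIZATION PROBLEM AND THE NONEXISTENCE OF LAGRANGE MULTIPLIERS

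### 5.1. *Optimal Solutions and Optimal Values*

Let $\mathcal U_{\rm ad}(t)$ be the set of admissible triples for the data $(\hat{\mathbf f}+t\mathbf f_1,\hat Q)$ of Theorem 4.4. Put $j_i(t)=\inf_{\mathcal U_{\rm ad}(t)}\mathcal J_i$ for $i=1,2$.

THEOREM 5.1. *Assume* (H)*, take the data of Theorem* 4.4*, and let $\delta>0$. There are $r_0,t_1>0$ such that the following holds whenever $\|T_d-\hat T\|<r_0$. The triple $(\mathbf 0,\hat T,0)$ is the unique global minimizer of $\mathcal J_1$ and of $\mathcal J_2$ on $\mathcal U_{\rm ad}(0)$. Moreover,*

$$j_1(0)=0,\qquad j_2(0)<\tfrac12r_0^2,\qquad j_1(t),\ j_2(t)\ge2r_0^2\quad\text{for }0<t\le t_1.$$

*Proof.* Let $(\mathbf u,T,g)\in\mathcal U_{\rm ad}(t)$ with $t\ge0$, and put $S=T-\hat T$. Testing (1.1) with $\mathbf u$ and (2.1) with $S$ gives

$$\|\nabla\mathbf u\|\le C(\|S\|+t),\qquad\|S\|_{H^1}\le C(\|\mathbf u\|+\|g\|).$$

Since $\|\nabla\mathbf u\|=\|\nabla\times\mathbf u\|$, there is a constant $C_1$ with

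$$\|S\|_{L^4}\le C_1(2\mathcal J_1)^{1/2},\qquad\|S\|_{L^4}\le C_1\big[(\|S\|^2+\delta\|g\|^2)^{1/2}+t\big].$$

Set $r_0=\varepsilon_0/(4C_1)$ and $t_1=\min(t_0,r_0)$, and let $0\le t\le t_1$. By Theorem 4.4, $\|S\|_{L^4}\ge\varepsilon_0$ unless $t=0$ and the triple is $(\mathbf 0,\hat T,0)$. In every other case $(2\mathcal J_1)^{1/2}\ge4r_0$, and

$$(2\mathcal J_2)^{1/2}\ge(\|S\|^2+\delta\|g\|^2)^{1/2}-\|T_d-\hat T\|\ge2r_0.$$

At $(\mathbf 0,\hat T,0)$ we have $\mathcal J_1=0$ and $\mathcal J_2<r_0^2/2$. ∎

### 5.2. *The Optimality System*

A *Lagrange multiplier* for $\mathcal J_2$ at an admissible triple $(\mathbf u,T,g)$ is a weak solution $(\boldsymbol\xi,\Psi)\in\mathbf V\times H^1_D$ of

$$\begin{aligned}
&-\nu\Delta\boldsymbol\xi-(\mathbf u\cdot\nabla)\boldsymbol\xi+(\nabla\mathbf u)^T\boldsymbol\xi+\Psi\nabla T=\nabla\sigma&&\text{in }\Omega,\\
&-\kappa\Delta\Psi-\mathbf u\cdot\nabla\Psi-\alpha\,\boldsymbol\xi\cdot\mathbf g=T_d-T&&\text{in }\Omega,\\
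&\ \frac{\partial\Psi}{\partial\mathbf n}=0,\qquad\kappa\Psi=\delta g&&\text{on }\Gamma_N.
\end{aligned}\tag{5.1}$$

Together with (1.1)–(1.3), this is the optimality system in which the cost has multiplier one.

THEOREM 5.2. *Under the hypotheses of Theorem* 5.1*, there is a closed subspace $\mathcal N\subset L^2(\Omega)$ of infinite codimension with the following property. If $\|T_d-\hat T\|<r_0$ and $T_d-\hat T\notin\mathcal N$, then the unique global minimizer of $\mathcal J_2$ on $\mathcal U_{\rm ad}(0)$ admits no Lagrange multiplier.*

*Proof.* Let $\mathcal Z$ be the space of all $S\in H^1_D$ for which there are $\mathbf v\in\mathbf V$ and $g'\in L^2(\Gamma_N)$ such that, in the weak sense,

$$-\nu\Delta\mathbf v+\nabla p'=\alpha S\mathbf g,\qquad-\kappa\Delta S+\mathbf v\cdot\nabla\hat T=0,\qquad\frac{\partial S}{\partial\mathbf n}=g'\ \text{ on }\Gamma_N.\tag{5.2}$$

By the Fredholm alternative, $\Lambda_\Theta(h,w^1)=0$ can be solved for all $h$ in a subspace of finite codimension of $C_c^\infty(\Gamma_N)$. The resulting fields are smooth on $\overline\Omega$. They give solutions $\mathbf v=\kappa\nabla^\perp\varphi$, $S=\nu\kappa\theta/\alpha$ of (5.2), and $S$ has trace $\nu\kappa h/\alpha$. Thus $\mathcal Z$ is infinite-dimensional. Let $\mathcal N$ be its orthogonal complement in $L^2(\Omega)$.

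Suppose that (5.1) has a solution at $(\mathbf 0,\hat T,0)$. Test (5.1) with a solution $(\mathbf v,S)$ of (5.2), test (5.2) with $(\boldsymbol\xi,\Psi)$, and subtract. This gives

$$\int_\Omega(T_d-\hat T)S=\kappa\int_{\Gamma_N}g'\Psi.$$

The right side vanishes, because $\kappa\Psi=\delta g=0$ on $\Gamma_N$. Hence $T_d-\hat T\in\mathcal N$. ∎

The targets covered by Theorem 5.2 form an open dense subset of a ball, so they include smooth functions. For these targets, no solution of the optimality system is a global minimizer.

We close with three remarks on the scope of the results.

First, Theorem 4.4 imposes no condition on $\Gamma_N$. It therefore applies equally to Dirichlet and Robin heating. Some part of the wall must remain uncontrolled for the state to be isolated, since $(\mathbf 0,\hat T+C_1+C_2x_2)$ solves (1.1) and (1.2) for all constants $C_1,C_2$.

Second, the nonexistence of multipliers has been proved for $\mathcal J_2$. For $\mathcal J_1$ the isolated state has zero cost and the zero multiplier, and the failure we have shown is the jump of the optimal value.

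Third, the four points in (H) are the zeros of the weight in (3.5) on the wall. We leave open the case of a control set whose closure contains one of them, as well as the case $\mathbf f=\mathbf 0$, $Q=0$.

## REFERENCES

1. F. Abergel and E. Casas, Some optimal control problems of multistate equations appearing in fluid mechanics, *RAIRO Modél. Math. Anal. Numér.* **27** (1993), 223–247.
2. A. A. Agrachev and A. V. Sarychev, Abnormal sub-Riemannian geodesics: Morse index and rigidity, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **13** (1996), 635–690.
3. G. V. Alekseev, Solvability of stationary boundary control problems for heat convection equations, *Siberian Math. J.* **39** (1998), 844–858.
4. N. Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, *J. Math. Pures Appl.* **36** (1957), 235–249.
5. A. Bensoussan, J.-L. Lions, and G. Papanicolaou, "Asymptotic Analysis for Periodic Structures," North-Holland, Amsterdam, 1978.
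6. R. L. Bryant and L. Hsu, Rigidity of integral curves of rank 2 distributions, *Invent. Math.* **114** (1993), 435–461.
7. U. Frisch, Z. S. She, and P. L. Sulem, Large-scale flow driven by the anisotropic kinetic alpha effect, *Phys. D* **28** (1987), 382–392.
8. F. Fuica and N. Jork, Error estimates for an unregularized optimal control problem for the stationary Navier–Stokes equations, preprint, arXiv:2605.01633.
9. K. Ito and S. S. Ravindran, Optimal control of thermally convected fluid flows, *SIAM J. Sci. Comput.* **19** (1998), 1847–1869.
10. H.-C. Lee and O. Yu. Imanuvilov, Analysis of optimal control problems for the 2-D stationary Boussinesq equations, *J. Math. Anal. Appl.* **242** (2000), 191–211.
11. H.-C. Lee and O. Yu. Imanuvilov, Analysis of Neumann boundary optimal control problems for the stationary Boussinesq equations including solid media, *SIAM J. Control Optim.* **39** (2000), 457–477.
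12. J.-L. Lions and E. Magenes, "Non-homogeneous Boundary Value Problems and Applications," Vol. 1, Springer-Verlag, New York, 1972.
13. R. Montgomery, Abnormal minimizers, *SIAM J. Control Optim.* **32** (1994), 1605–1620.
14. J. Tushar, A. Khan, and M. T. Mohan, Optimal control of stationary doubly diffusive flows in bounded Lipschitz domains: Analysis and numerical approximation, preprint, arXiv:2308.02178.
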